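# When Can Alignment with Team Goals Be Verified? A Trichotomy for Connected Convex Teams with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when every Nash equilibrium (NE) among selfish team members is team-optimal, a property called consistency. Xu, Parisini, and Malikopoulos characterized it for scalar strategies by an alignment condition that must be checked at every NE. We extend their condition to polytopes of any dimension and determine when checking all NEs can be avoided. We fix the number of members and a library of continuously differentiable convex costs, in which the members' influence graph is strongly connected and the team cost depends on every member. Problems are formed by summing library costs over resources and imposing polyhedral constraints. There are three cases. If the team cost is a weighted potential, every problem is consistent. If only Rosen's weighted monotonicity holds, consistency can fail, but strict alignment at one profile guarantees it. Otherwise, deciding consistency is coNP-hard even when such a profile is given. For rational quadratic costs and one given NE, this yields a P versus coNP-complete dichotomy. For affine routing on vehicle-specific subnetworks, we find the exact level of heterogeneity at which the transition occurs.

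## I. Introduction

In a static team, several members decide separately in order to minimize one common cost [3]. If this cost is convex and differentiable, a profile that no single member can improve is team-optimal. Members with preferences of their own play a non-cooperative game instead and settle at a Nash equilibrium (NE). The team and the game are *consistent* if every NE is team-optimal.

Xu, Parisini, and Malikopoulos [1], following a study of flow assignment [2], gave two consistency results. It is sufficient that the team cost be an exact potential in the sense of [4]. For scalar strategies, apart from a degenerate case, it is necessary and sufficient that at every NE each team marginal vanish or locally share the sign of the private marginal [1, Theorem 1].

This characterization has two limitations. It covers only scalar or coordinatewise decoupled problems [1, Remark 3], which excludes general routing. It must also be applied at every NE, and the equilibria are not known in advance. The first limitation is easy to remove. The second is our main subject.

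The classical way to control all equilibria at once is Rosen's weighted monotonicity [5]. For matrices, the existence of suitable weights was characterized in [6], [7]. For atomic splittable congestion games, Harks [8] recently characterized the cost classes that guarantee monotonicity and uniqueness. On the computational side, many decision problems about equilibria of bimatrix games are hard [9], [10]. In splittable routing, it is NP-hard to decide whether some NE is cheap for all players [11], and PPAD-complete to find an NE under player-specific affine costs [12]. These reductions choose their own cost functions. We ask, in the spirit of Schaefer [13], what happens for an *arbitrary prescribed* family of costs.

Our contributions are the following.

1. We extend [1, Theorem 1] to polytopes of any dimension and remove its nondegeneracy assumption (Theorem 1). This step is elementary.
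2. Our main result classifies all convex, continuously differentiable cost libraries that are strongly connected and whose team cost depends on every member (Theorem 2). Whenever weighted monotonicity fails, it is NP-hard to tell whether a strictly aligned team optimum is the only NE or another NE lies almost a full diameter away.
3. For rational quadratic libraries of this kind, with one NE given, consistency is decidable in polynomial time under weighted monotonicity and is coNP-complete otherwise (Theorem 3).
4. For the traffic model of [1], with unit aggregation weights and vehicle-specific subnetworks, we find the exact threshold on the distortion of perceived costs (Theorem 4).

We consider deterministic problems and pure strategies. Section II collects background, and Section III formulates the problem. Section IV presents the consistency results, whose hardness part is proved in Section V. Section VI computes thresholds, and Section VII discusses the scope and concludes.

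## II. Preliminaries

**Notation:** The vectors $\mathbf 0$ and $\mathbf 1$ have all entries $0$ and $1$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. A polytope is a nonempty bounded polyhedron, given by linear inequalities. Its cone of feasible directions at any point is finitely generated.

**Convex Analysis:** A point $x\in K$ solves the variational inequality $\mathrm{VI}(K,F)$ if $F(x)^\top(y-x)\ge0$ for all $y\in K$. If $K$ is a polytope and $F$ is continuous, a solution exists. If $F$ is also monotone, the solution set is convex [14, Corollary 2.2.5, Theorem 2.3.5].

**Matrices:** A P-matrix is a square matrix whose principal minors are all positive. A matrix $B$ is a P-matrix if and only if every $v\ne\mathbf 0$ has an index $a$ with $v_a(Bv)_a>0$ [15]. If a graph has adjacency matrix $A$ and independence number $\iota$, then by Motzkin and Straus [16],
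$$x^\top(I+A)x\ge(\mathbf 1^\top x)^2/\iota\qquad\text{for all }x\ge\mathbf 0.\tag{1}$$

**Complexity:** Rational linear and convex quadratic programs can be solved exactly in polynomial time [17]. The problems 3-SAT and Independent Set are NP-complete.

## III. Team Problems over a Library of Costs

### A. Problem formulation

Fix a set $\mathcal N=\{1,\dots,N\}$ of $N\ge2$ members. A *type* consists of a domain $\Omega=\Omega_1\times\dots\times\Omega_N$, a team cost $c:\Omega\to\mathbb R$, and private costs $c_1,\dots,c_N:\Omega\to\mathbb R$. Each $\Omega_i\subseteq\mathbb R^k$ is nonempty, open, and convex, where $k$ may depend on the type. We write
$$\varphi_i=\nabla_{x_i}c_i,\qquad \chi_i=\nabla_{x_i}c.$$
A *library* is any nonempty set of types.

**Assumption 1.** In every type, all costs are continuously differentiable, $c$ is convex, and each $c_i$ is convex in $x_i$.

An *instance* consists of a finite list of resources $\ell$, each with a type from the library, and polytopes $\Xi_i\subset\prod_\ell\Omega_i^\ell$. Types may be repeated. Member $i$ chooses $u_i=(u_{i\ell})_\ell\in\Xi_i$, and the costs are
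$$\mathcal C(u)=\sum_\ell c^\ell(u_{1\ell},\dots,u_{N\ell}),\qquad \mathcal C_i(u)=\sum_\ell c_i^\ell(u_{1\ell},\dots,u_{N\ell}).$$

A team-optimal solution minimizes $\mathcal C$ on $\Xi=\prod_i\Xi_i$. An NE is a profile in which each $u_i$ minimizes $\mathcal C_i(\cdot,u_{-i})$ on $\Xi_i$. Let $F_i=\nabla_{u_i}\mathcal C_i$ and $G_i=\nabla_{u_i}\mathcal C$, stacked into $F$ and $G$. Let $\mathcal T_i(u_i)$ be the cone of feasible directions of $\Xi_i$ at $u_i$. By convexity,
$$\begin{aligned}u\text{ is an NE}&\iff F_i(u)^\top d\ge0\quad\forall i,\ \forall d\in\mathcal T_i(u_i),\\ u\text{ is team-optimal}&\iff G_i(u)^\top d\ge0\quad\forall i,\ \forall d\in\mathcal T_i(u_i).\end{aligned}\tag{2}$$
In particular, both kinds of solution exist.

**Definition 1.** A profile $u^*\in\Xi$ is *strictly aligned* if $F_i(u^*)^\top d>0$ and $G_i(u^*)^\top d>0$ for all $i$ and all nonzero $d\in\mathcal T_i(u_i^*)$.

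Such a profile is an NE and is the unique team optimum.

Member $j$ *influences* member $i\ne j$ if $\varphi_i$ depends on $x_j$ in some type.

**Assumption 2.**

1. The influence graph is strongly connected: for every nonempty $P\subsetneq\mathcal N$, some $j\notin P$ influences some $i\in P$.
2. For every $i$, there is a type with $\chi_i\not\equiv0$.

### B. Examples

**Example 1.** Every convex problem of [1] is an instance with a single resource. Its private costs have the form $f_i(x_i;\alpha_i)+g_i(x_i;\beta_i)^\top\sum_j\sigma_jx_j+\gamma_i^\top x_i$. Assumption 2(1) holds if all $\sigma_j\neq0$ and no $g_i(\cdot;\beta_i)$ is constant.

**Example 2 (routing).** Fix a rational $\alpha>0$ and a real $R\ge1$. Each vehicle sends a unit flow from its origin to its destination through its own acyclic subnetwork of a directed network. An arc carrying flows $x_1,\dots,x_N$, with total $X$, has costs
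$$c=s\Big(\alpha\sum_ix_i^2+X^2\Big)+\gamma X,\qquad c_i=r_is\,(\alpha x_i^2+x_iX)+\gamma_ix_i.$$
The rational numbers $s>0$, $\gamma,\gamma_i\ge0$, and $r_i\in[1,R]$ may vary between arcs. This is a case of [1, Example 1] in which perceived congestion costs are distorted by a factor of at most $R$. Both assumptions hold.

## IV. Consistency Between NE and Team-Optimal Solution

### A. Alignment in any dimension

For a profile $u$, let $\mathcal E_i$ be any finite set generating $\mathcal T_i(u_i)$. For $d\in\mathcal E_i$, define the private and team marginals
$$\pi(t)=d^\top F_i(u_i+td,u_{-i}),\qquad \tau(t)=d^\top G_i(u_i+td,u_{-i}).$$

**Theorem 1.** *Under Assumption 1, an NE $u$ is team-optimal if and only if, for every $i$ and $d\in\mathcal E_i$, one of the following holds:*

- *(i) $\tau(0)=0$;*
- *(ii) $\pi(t)\tau(t)>0$ for all sufficiently small $t>0$;*
- *(iii) $\pi(t)=0$ for all sufficiently small $t>0$, and $\tau(0)>0$.*

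*The instance is consistent if and only if every NE passes this test.*

**Proof.** The function $\pi$ is nondecreasing and $\pi(0)\ge0$. For small $t>0$, it is therefore either always positive or always zero. By (2), team optimality means that $\tau(0)\ge0$ for every generator.

*Sufficiency:* Under (ii), $\tau(t)>0$ for small $t>0$, so $\tau(0)\ge0$. The other cases are immediate.

*Necessity:* If (i) fails, then $\tau>0$ near $0$. The two possibilities for $\pi$ give (ii) and (iii). $\square$

For intervals, take the feasible directions among $\pm1$. Case (iii) is the degenerate case excluded in [1], and at an interior point the test forces (i). This recovers [1, Theorem 1].

### B. Classification of libraries

We use two conditions. Each requires one weight vector $w>\mathbf 0$ that works for all types and all $x,y\in\Omega$:
$$\chi_i(x)=w_i\varphi_i(x)\quad\text{for every }i,\tag{WP}$$
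$$\sum_iw_i(x_i-y_i)^\top\big(\varphi_i(x)-\varphi_i(y)\big)\ge0.\tag{WM}$$
The first says that the team cost is a weighted potential. The second is the non-strict form of Rosen's condition. Since $c$ is convex, (WP) implies (WM).

**Theorem 2.** *Fix a library satisfying Assumptions 1 and 2.*

*(a) Every instance is consistent if and only if (WP) holds.*

*(b) Suppose (WM) holds. Then every instance with a strictly aligned profile is consistent. Moreover, let $\bar u$ be any NE of an instance whose team cost is strictly convex or real-analytic. That instance is consistent if and only if the NEs in some neighborhood of $\bar u$ pass the test of Theorem 1.*

*(c) Suppose (WM) fails, and fix $\delta\in(0,1)$. Given an instance with rational polytopes and a strictly aligned profile $u^*$, it is NP-hard to distinguish between the following cases:*

- *some NE $u$ satisfies $\|u-u^*\|\ge(1-\delta)\operatorname{diam}\Xi>0$;*
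- *$u^*$ is the only NE.*

*In particular, deciding consistency is coNP-hard. The reduction uses a fixed finite set of types.*

Part (c) never modifies a cost function, not even by a linear term. It applies to a library with a single type, and to libraries in which $c=\sum_ic_i$.

For the proof, a *pair* is a finite list of resources with two profiles $p,q$ in their domains. Its *support* is $S=\{i:p_i\ne q_i\}$. For $t\in[0,1]^S$, let $u(t)_i=p_i+t_i(q_i-p_i)$ for $i\in S$, and $u(t)_i=p_i$ otherwise. The private and team *slopes* of the pair are
$$\Psi_i(t)=(q_i-p_i)^\top F_i(u(t)),\qquad \Gamma_i(t)=(q_i-p_i)^\top G_i(u(t)).$$
Concatenating two pairs adds their slopes. Call member $i$ *loyal* if $\chi_i=w_i\varphi_i$ in all types for one constant $w_i>0$.

**Lemma 1.** *Under Assumptions 1 and 2, let $i\in\mathcal N$, $\eta>0$, and $a,b\in\mathbb R$, with $b=w_ia$ if $i$ is loyal. Some rational pair with support contained in $\{i\}$ satisfies $|\Psi_i-a|<\eta$ and $|\Gamma_i-b|<\eta$ everywhere.*

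**Proof.** Let $V\subseteq\mathbb R^2$ be the span of the vectors $([\varphi_i(x)]_l,[\chi_i(x)]_l)$ over all types, points $x$, and coordinates $l$. By continuity, rational points give the same span.

Take $K$ copies of one resource, start each at a rational point $x$, and move coordinate $l$ of member $i$ by $\lambda/K$, where $\lambda\in\mathbb Q$. As $K\to\infty$, the slopes converge uniformly to $\lambda([\varphi_i(x)]_l,[\chi_i(x)]_l)$. By concatenation, every element of $V$ can be approximated. If $i$ is loyal, then $V$ is the line $b=w_ia$. It remains to show that $V\ne\mathbb R^2$ implies loyalty.

By Assumption 2, neither $\varphi_i$ nor $\chi_i$ vanishes in all types. So $V\neq\mathbb R^2$ gives $\chi_i=\lambda\varphi_i$ in all types for one constant $\lambda\ne0$. Suppose $\lambda<0$. Then $c$ is both convex and concave in $x_i$, hence affine in $x_i$.

If $x$ and $y$ differ only in block $i$, it follows that $c(y)=c(x)+\nabla c(x)^\top(y-x)$. Thus $y$ minimizes $z\mapsto c(z)-\nabla c(x)^\top z$, and $\nabla c(y)=\nabla c(x)$. Consequently, $c(x_i,\cdot)-c(y_i,\cdot)$ has zero gradient, and $\chi_i$ does not depend on $x_{-i}$. Then nobody influences $i$, contrary to Assumption 2. $\square$

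**Proof of Theorem 2(a), (b).** Under (WP), the two conditions in (2) coincide. If (WP) fails, some member $i$ is not loyal. Apply Lemma 1 with $(a,b)=(1,-1)$ and $\eta=1$, and let each $\Xi_j$ be the segment $[p_j,q_j]$. Then $p$ is an NE that is not team-optimal. This proves (a).

Under (WM), the map $(w_iF_i)_i$ is monotone, and its variational inequality describes the NEs. If $u^*$ is strictly aligned and $u\ne u^*$ is an NE, then (2) gives
$$\sum_iw_i(u_i-u_i^*)^\top\big(F_i(u)-F_i(u^*)\big)<0,$$
which is impossible.

For the last claim of (b), necessity follows from Theorem 1. For sufficiency, let $u$ be any NE. The NE set is convex, so $\mathcal C$ equals its minimum on an initial part of $[\bar u,u]$. Strict convexity then gives $u=\bar u$, while analyticity makes $\mathcal C$ constant on the whole segment. In both cases $u$ is team-optimal. $\square$

### C. Linear-quadratic problems

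For quadratic costs, the local test becomes a finite condition at one profile. Let $M$ and $Q$ be the constant Jacobians of $F$ and $G$, and let $W$ be the diagonal matrix that multiplies block $i$ by $w_i$. At an NE $\bar u$, set
$$\mathcal T=\prod_i\mathcal T_i(\bar u_i),\qquad \mathcal T_0=\{d\in\mathcal T:F(\bar u)^\top d=0\},$$
$$\mathcal D=\{d\in\mathcal T_0:\ (WM+M^\top W)d=\mathbf 0,\ \ e^\top Md\ge0\ \ \forall e\in\mathcal T_0\}.$$

**Theorem 3.** *Fix a library of quadratic types satisfying Assumptions 1 and 2.*

*(a) Under (WM), let $\bar u$ be any NE. The instance is consistent if and only if $G(\bar u)^\top d\ge0$ on $\mathcal T$, and both $G(\bar u)^\top d$ and $Qd$ vanish on $\mathcal D$.*

*(b) Suppose all data are rational. Under (WM), consistency is decidable in polynomial time if a rational NE is given or $\mathcal C$ is strictly convex. If (WM) fails, it is coNP-complete, even when a rational NE is given.*

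The proof is in Appendix A. Part (a) adapts the classical description of solutions of monotone affine variational inequalities [14, Theorem 2.4.15].

## V. Hardness Beyond Weighted Monotonicity

This section proves Theorem 2(c). Throughout, Assumptions 1 and 2 hold and (WM) fails. We build a two-state device from the library and then connect copies of it through the constraints of one member.

### A. Construction of a switch

A *reversal* is a pair with nonempty support $S$ such that $\Psi_i(\mathbf 1)<\Psi_i(\mathbf 0)$ for all $i\in S$. The next lemma follows the separation argument used for matrices in [6], [7], and we claim no novelty for it.

**Lemma 2.** *There is a rational reversal with support $\mathcal N$.*

**Proof.** Consider the convex cone generated by the vectors
$$v(x,y)=\big((x_i-y_i)^\top(\varphi_i(x)-\varphi_i(y))\big)_{i\in\mathcal N}$$
over all types and points. If it contains no strictly negative vector, separation gives a nonzero $w\ge\mathbf 0$ with $w^\top v(x,y)\ge0$ for all generators.

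Since (WM) fails, $w$ has a zero entry. By Assumption 2, some $j$ with $w_j=0$ influences some $i$ with $w_i>0$. Take $x,y$ differing only in block $j$, with $e=\varphi_i(x)-\varphi_i(y)\ne\mathbf 0$. Replacing $x_i$ by $x_i-te$ gives $w^\top v=-tw_i\|e\|^2+o(t)<0$ for small $t>0$, a contradiction.

Hence some finite positive combination of generators is strictly negative. By continuity and scaling, we may take its points rational and its coefficients integral. Repeating each resource according to its coefficient gives the reversal. $\square$

A reversal gives no information about profiles between its endpoints. The next lemma obtains the control we need using only continuity of the marginals. For a pair with $1\in S$, call $t\in[0,1]^S$ *admissible* if $t_i\Psi_i(t)\le0$ for all $i\in S\setminus\{1\}$.

**Lemma 3 (switch).** *After renumbering the members, there are a rational pair with support $S\ni1$ and a constant $h>0$ such that:*

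- *(S1) $\Psi_i(\mathbf 0)>0>\Psi_i(\mathbf 1)$ and $\Gamma_i(\mathbf 0)>0$ for all $i\in S$;*
- *(S2) the only admissible $t$ with $t_1=0$ is $\mathbf 0$;*
- *(S3) every admissible $t$ satisfies $\Psi_1(t)\ge-h/7$, and satisfies $\Psi_1(t)\ge h$ if $t_1\le1/2$.*

**Proof.** *Step 1: a minimal reversal.* Choose a reversal whose support $S^0$ has the smallest possible size. A small perturbation makes it rational, and we renumber so that $1\in S^0$. Subtract a constant from each private slope to obtain functions $\Phi_i$ on $[0,1]^{S^0}$ with $\Phi_i(\mathbf 0)>0>\Phi_i(\mathbf 1)$. For $0\le\varepsilon<\min_i\Phi_i(\mathbf 0)$, define the compact set
$$Z_\varepsilon=\{z\in[0,1]^{S^0}:z_i(\Phi_i(z)-\varepsilon)\le0\ \ \forall i\ne1\}.$$
We claim that
$$z\in Z_\varepsilon\text{ and }z_1=0\quad\Longrightarrow\quad z=\mathbf 0.\tag{3}$$
Indeed, such a $z$ satisfies $\Phi_i(z)<\Phi_i(\mathbf 0)$ whenever $z_i>0$. If $z\neq\mathbf 0$, the profiles $p$ and $u(z)$ would form a reversal with smaller support.

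*Step 2: choice of the endpoint.* Let $\mu=\min_{Z_0}\Phi_1$. Since $\mathbf 1\in Z_0$, we have $\mu<0$. Among the minimizers, choose $z'$ with the smallest first coordinate $b$. By (3), $b>0$. By compactness and the choice of $b$,
$$\eta:=\tfrac1{32}\Big(\min\{\Phi_1(z):z\in Z_0,\ z_1\le b/2\}-\mu\Big)>0.$$
The sets $Z_\varepsilon$ decrease to $Z_0$ as $\varepsilon\downarrow0$. We can therefore fix $\varepsilon\in(0,\min_i\Phi_i(\mathbf 0))$ such that
$$\Phi_1\ge\mu-\eta\ \text{ on }Z_\varepsilon,\qquad \Phi_1\ge\mu+31\eta\ \text{ on }Z_\varepsilon\cap\{z_1\le b/2\}.\tag{4}$$
Let $S=\{i:z_i'>0\}$. Choose a rational $\bar z$ with $\mathbf 0\le\bar z\le z'$, positive on $S$, and so close to $z'$ that
$$\Phi_1(\bar z)<\mu+\eta,\qquad \Phi_i(\bar z)<\varepsilon/4\quad(i\in S\setminus\{1\}).\tag{5}$$
Replace $q$ by $u(\bar z)$. For $t\in[0,1]^S$, write $z_i=\bar z_it_i$ on $S$ and $z_i=0$ elsewhere. The private slope of member $i\in S$ is now $\bar z_i\Phi_i(z)$ plus a constant.

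*Step 3: adjustment of the slopes.* For each $i\in S$, append a pair from Lemma 1. It changes only the slopes of member $i$, so we can arrange that, for all $t$,
$$\Big|\frac{\Psi_1(t)}{\bar z_1}-\big(\Phi_1(z)-\mu-2\eta\big)\Big|<\eta,\qquad \Big|\frac{\Psi_i(t)}{\bar z_i}-\Big(\Phi_i(z)-\frac\varepsilon2\Big)\Big|<\frac\varepsilon4\quad(i\ne1).\tag{6}$$
If $i$ is not loyal, we also choose the appended team slope so large that $\Gamma_i(\mathbf 0)>0$.

If $t$ is admissible, (6) gives $z\in Z_\varepsilon$. Thus (3) gives (S2), while (4) and (6) give (S3) with $h=28\eta\bar z_1$. From (5) and (6), $\Psi_i(\mathbf 1)<0$ for all $i\in S$. We have $\Psi_1(\mathbf 0)>0$ by (S3), and $\Psi_i(\mathbf 0)>0$ for $i\neq1$ because $\Phi_i(\mathbf 0)>\varepsilon$. Finally, a loyal member has $\Gamma_i(\mathbf 0)=w_i\Psi_i(\mathbf 0)>0$. $\square$

### B. The reduction

**Proof of Theorem 2(c).** Take a formula whose $m\ge2$ clauses each have one, two, or three literals. Index the clauses cyclically. Let $E$ be the set of literal occurrences, and let $E_k$ be those in clause $k$. By appending linearly many unit clauses in fresh variables, we may assume $m\ge(1-\delta)^2|E|$.

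Use one copy of the switch for each $e\in E$, with coordinates $t^e\in[0,1]^S$. Members outside $S$ have a single strategy. Each member $i\in S\setminus\{1\}$ chooses $(t_i^e)_e$ freely in $[0,1]^E$. Member 1 chooses $x=(t_1^e)_e\in[0,1]^E$ subject to
$$x_e+x_{e'}\le1\qquad\text{if }e,e'\text{ are opposite literals},\tag{7}$$
$$x_e\le2\sum_{e'\in E_{k+1}}x_{e'}\qquad\text{if }e\in E_k.\tag{8}$$
The polytopes $\Xi_i$ are the images of these sets under the fixed, rational, injective affine parametrization of each copy. They can be written down in polynomial time. By (S1), the profile $u^*$ with all $t^e=\mathbf 0$ is strictly aligned.

*Satisfiable formulas.* Select one true occurrence in each clause. Set $t^e=\mathbf 1$ for these occurrences and $t^e=\mathbf 0$ for the others. This profile $u$ satisfies (7) and (8). By (S1), every coordinate at $0$ has positive private slope and every coordinate at $1$ has negative private slope. Hence $u$ is an NE, and
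$$\|u-u^*\|^2=m\|q-p\|^2\ge(1-\delta)^2|E|\,\|q-p\|^2\ge(1-\delta)^2(\operatorname{diam}\Xi)^2.$$

*Unsatisfiable formulas.* Consider any NE. Members of $S\setminus\{1\}$ can lower each positive coordinate separately, so every $t^e$ is admissible. Define
$$A=\{e:0<x_e\le1/2\},\qquad B=\{e:x_e>1/2\text{ and (8) is tight for }e\}.$$
We show that $A$ is empty.

If (8) is tight for $e\in E_k$, the sum over $E_{k+1}$ is at most $1/2$. Every positive coordinate in that sum then belongs to $A$, and $x_e$ is either zero or indexed by $A\cup B$. Multiplying all coordinates in $A\cup B$ by $1-\lambda$ therefore preserves each tight constraint (8). For small $\lambda>0$, it also preserves all other constraints. By (2),
$$\sum_{e\in A\cup B}x_e\Psi_1(t^e)\le0.$$

Each clause has at most three occurrences, so tightness also gives $\sum_Bx_e\le6\sum_Ax_e$. By (S3),
$$\sum_{e\in A\cup B}x_e\Psi_1(t^e)\ge h\sum_Ax_e-\frac h7\sum_Bx_e\ge\frac h7\sum_Ax_e.$$
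Thus $A$ is empty.

If $x\ne\mathbf 0$, then (8) forces a positive coordinate in every clause. All positive coordinates exceed $1/2$, so by (7) no two of them are opposite literals. They define a satisfying assignment, a contradiction. Hence $x=\mathbf 0$, and (S2) shows that the NE is $u^*$. $\square$

## VI. Thresholds in Routing and Power Allocation

For $\theta\ge1$, let $R^*(N,\theta)$ be the unique solution $R>1$ of
$$\Big\lfloor\frac{N^2}4\Big\rfloor\frac{(R-1)^2}{R}=4\theta(N+\theta).$$

**Theorem 4.** *In Example 2, fix $N\ge2$, $\alpha$, and $R$, and put $\theta=1+2\alpha$. Consistency of routing instances is decidable in polynomial time if $R\le R^*(N,\theta)$ and is coNP-complete if $R>R^*(N,\theta)$.*

**Proof.** The Jacobian of $(\varphi_i)_i$ on an arc is $sM_r$, where
$$M_r=\operatorname{diag}(r)(\theta I+\mathbf 1\mathbf 1^\top).$$
The weights satisfying (WM) form a convex cone that is invariant under permutations. By averaging, (WM) holds if and only if it holds with $w=\mathbf 1$.

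Put $a_i=\sqrt{r_i}$ and $b_i=1/\sqrt{r_i}$. The matrix $M_r+M_r^\top$ is congruent to $2\theta I+ab^\top+ba^\top$, whose least eigenvalue is $2\theta+N-\|a\|\|b\|$. It is therefore positive semidefinite exactly when
$$\Big(\sum_ir_i\Big)\Big(\sum_i1/r_i\Big)\le(N+2\theta)^2.$$
The left side is convex in each $r_i$, so its maximum over $[1,R]^N$ is attained at a vertex. With $k$ entries equal to $R$, its value is $N^2+k(N-k)(R-1)^2/R$. Since rational points are dense, (WM) holds exactly when $R\le R^*(N,\theta)$.

The team cost is strictly convex, so Theorem 3 gives the algorithm and membership in coNP. Hardness needs a separate proof, because (7) and (8) are not flow constraints. It is given in Appendix B. $\square$

For fixed $\theta$, we have $R^*(N,\theta)=1+4\sqrt{\theta/N}+O(1/N)$. Large teams therefore reach the hard regime under small distortions.

**Remark 1.** In the power-allocation model [1, Example 2], a subchannel has private costs
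$$c_i=-\alpha_i\log(1+h_ix_i)+\beta_i\sigma_ix_i\sum_j\sigma_jx_j+\gamma_ix_i,\qquad x_i>-1/h_i,$$
with $\alpha_i,h_i,\sigma_i>0$. Let the library contain all prices $\beta\in[1,R]^N$. Condition (WM) is unchanged by passing to the variables $\sigma_ix_i$. In these variables, the Jacobian is $\operatorname{diag}(\beta)(I+\mathbf 1\mathbf 1^\top)$ plus a positive diagonal matrix that tends to zero as all powers grow. Hence Theorem 2(b) applies when $R\le R^*(N,1)$, and Theorem 2(c), with general polytopes, applies otherwise. For two users the threshold is $7+4\sqrt3$.

## VII. Discussion and Conclusions

We extended the alignment test of [1] to arbitrary polytopes and determined, under Assumptions 1 and 2, when it can be applied at a single profile. Strict alignment at one profile certifies all equilibria throughout a library exactly when (WM) holds. Otherwise, no system of polynomial-size, efficiently checkable certificates covers all consistent instances, unless NP = coNP.

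The result also limits deviation estimates such as [1, Theorem 2]. If (WM) fails and P ≠ NP, no polynomial-time upper bound on the deviation of the NEs from the team optimum can vanish on every consistent instance.

The hardness results keep $N$ fixed but let the dimension grow. For non-quadratic costs satisfying (WM), we prove that the test is local, but we give no exact polynomial-time algorithm. Theorem 4 does not cover the restricted case in which every vehicle may use every arc.

## Appendix A. Proof of Theorem 3

*(a)* We first show that $\mathcal D$ is the cone generated by the vectors $u-\bar u$, where $u$ ranges over the NEs.

Let $u=\bar u+d$ be an NE. Then $F_i(\bar u)^\top d_i\ge0\ge F_i(u)^\top d_i$ for each $i$. By (WM), all these numbers vanish. Hence $d\in\mathcal T_0$ and $d^\top WMd=0$. Since $WM+M^\top W$ is positive semidefinite, it annihilates $d$. For every $y\in\Xi$,
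$$F(u)^\top(y-\bar u)=F(u)^\top(y-u)\ge0.$$
Thus $e^\top Md=e^\top F(u)\ge0$ for $e\in\mathcal T_0$, and $d\in\mathcal D$.

Conversely, let $d\in\mathcal D$ and $u=\bar u+td$, which is feasible for small $t>0$. Each of finitely many generators $e$ of $\mathcal T$ has either $F(\bar u)^\top e>0$ or $e\in\mathcal T_0$. For small $t$, it follows that $F(u)^\top e\ge0$ on $\mathcal T$. Because $\mathcal T$ is a product, this holds block by block. In particular, $F_i(u)^\top d_i\ge0$.

Each $F_i(\bar u)^\top d_i$ is zero, so $\sum_iw_iF_i(u)^\top d_i=t\,d^\top WMd=0$. Every $F_i(u)^\top d_i$ therefore vanishes. This gives $F(u)^\top(y-u)=F(u)^\top(y-\bar u)\ge0$ on $\Xi$, so $u$ is an NE.

Consistency means that $\bar u$ is team-optimal and $\mathcal C$ is constant on the NE set. Part (a) now follows from $Q\succeq0$ and
$$\mathcal C(\bar u+td)-\mathcal C(\bar u)=tG(\bar u)^\top d+\tfrac12t^2d^\top Qd.$$

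*(b)* For each choice of active constraints, the members' KKT conditions define a rational polyhedron in $u$ and the nonnegative multipliers. Since $\Xi$ is bounded, its projection on $u$ is the convex hull of the projections of its vertices. The NE set is thus a finite union of polytopes whose vertices are rational and have polynomial size.

The team-optimal set is convex. An inconsistent instance therefore has one such vertex that is not team-optimal. By (2), linear programming verifies this witness, so consistency is in coNP. Hardness is Theorem 2(c).

Now assume (WM), and let $\bar u$ be a rational NE. The weights may be irrational. Write $W=\sum_k\omega_kW_k$, with at most $N$ rationally independent reals $\omega_k$ and rational weight matrices $W_k$ fixed by the library. A rational $d$ satisfies $(WM+M^\top W)d=\mathbf 0$ if and only if $(W_kM+M^\top W_k)d=\mathbf 0$ for all $k$. The cone $\mathcal D$ has rational generators, so replacing the first equation by the latter equations does not change it.

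Write $\mathcal T_0=\{e:Le\ge\mathbf 0\}$. By Farkas' lemma, the last condition defining $\mathcal D$ says that $Md=L^\top\lambda$ for some $\lambda\ge\mathbf 0$. The test in (a) thus consists of polynomially many rational linear programs.

If $\mathcal C$ is strictly convex, compute its unique minimizer. If this point is not an NE, the instance is inconsistent. Otherwise, use it as $\bar u$. $\square$

## Appendix B. Hardness in Theorem 4

A *scheme* consists of finitely many variables $z_a\in[0,1]$, each owned by a vehicle, and a matrix
$$T=D+\sum_\nu s_\nu E_\nu^\top M_{r_\nu}E_\nu.$$
Here $D$ is positive diagonal, $s_\nu>0$, $r_\nu\in[1,R]^N$, and all data are rational. Each $E_\nu$ has $N$ rows. Row $i$ has at most one nonzero entry, in a column owned by vehicle $i$.

**Lemma 4.** *For a scheme and a rational point $z^*$ of its cube, there is a routing instance whose NEs correspond bijectively to the solutions of the variational inequality for $T(z-z^*)$ on the cube. Its unique team optimum corresponds to $z^*$. The construction takes polynomial time if the entries of the $E_\nu$ lie in a fixed finite set.*

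**Proof.** Discard terms with $E_\nu=0$. After rescaling $E_\nu$ and $s_\nu$, each nonzero row $i$ has entry $\pm1/k_i$, with $k_i$ a positive integer.

The subnetwork of vehicle $i$ is a series of forks, one for each variable $a$ that it owns, or a single arc if it owns none. The two branches of fork $a$ carry $z_a$ and $1-z_a$. Each branch starts with a private arc. Private arcs have $r=\mathbf 1$, and linear costs occur only on these first arcs.

For each $\nu$, create $\prod_ik_i$ node-disjoint arcs indexed by tuples $(j_i)_i$ with $1\le j_i\le k_i$, where $i$ runs over the nonzero rows. Give them distortion $r_\nu$ and scale $s_\nu/\prod_ik_i$.

Suppose row $i$ has its nonzero entry in column $a$. Insert a bundle of $k_i$ parallel paths in series into fork $a$, on the first branch if the entry is positive and on the second otherwise. Path $j$ traverses the arcs with $j_i=j$. Join these arcs by private connectors of one small scale, using equally many on each path. Every vehicle's subnetwork is then series-parallel.

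For two given vehicles, every path in one bundle for $\nu$ shares the same number of arcs with every path in the other. Whatever the others do, a vehicle's cost on its bundle is therefore symmetric and strictly convex in its path flows. At an NE, every bundle is split equally.

When all bundles are split equally, the paths of a bundle have equal private marginals and equal team marginals. Both conditions in (2) then reduce to the corresponding conditions in $z$.

In these variables, the arcs for $\nu$ contribute $s_\nu E_\nu^\top M_{r_\nu}E_\nu$ to the Jacobian of the private marginals. Private arcs contribute a positive diagonal matrix. Choose the connectors' scale small, and then choose the scales of the first arcs to make this matrix equal to $D$.

Nonnegative linear costs on the two first arcs of a fork add arbitrary, independent constants to its private and team marginals. Choose them so that both vanish at $z^*$. The team optimum is unique by strict convexity. $\square$

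Now let $R>R^*(N,\theta)$. We realize any rational symmetric matrix $H$ as the effective Jacobian of vehicle 1. This vehicle owns variables $x_1,\dots,x_m$, on which $z^*=0$. The other variables are auxiliary, and $z^*=1/2$ on them.

*Diagonal module.* Lemma 2 gives a rational matrix
$$B=\sum_\nu s_\nu\operatorname{diag}(e_\nu)M_{r_\nu}\operatorname{diag}(e_\nu)\qquad\text{with }B\mathbf 1<\mathbf 0.$$
Add a small positive rational multiple of $I$ so that this inequality persists and no principal minor vanishes. The resulting matrix is not a P-matrix. Choose a minimal principal submatrix with negative determinant. It has size at least two, and by symmetry we may assume that it contains index 1.

Deleting index 1 leaves a P-matrix, so the Schur complement on that index is negative. Treat index 1 as a variable $x_j$ and the other indices as auxiliary. Multiply the auxiliary rows and columns by a large constant. This preserves the Schur complement. It also ensures that, for every $x_j\in[0,1]$, the auxiliary marginals vanish at a point of their cube.

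*Coupling module.* Take $x_j,x_k$ and an auxiliary variable owned by vehicle 2. Two terms with $r=\mathbf 1$, together with a unit diagonal entry on the auxiliary variable, give
$$\begin{pmatrix}\theta+1&0&1\\0&\theta+1&\pm1\\1&\pm1&2\theta+3\end{pmatrix}.$$
The auxiliary marginal vanishes at $\frac12-\frac{x_j\pm x_k}{2\theta+3}\in[0,1]$. The Schur complement is symmetric, with off-diagonal entry $\mp1/(2\theta+3)$.

*Assembly.* Give every module fresh auxiliary variables, so that Schur complements add. Positive multiples of coupling modules produce the off-diagonal entries of $H$. A large multiple of the diagonal module lowers each diagonal entry below $H_{jj}$, and $D$ supplies the difference.

The auxiliary block of $T$ is a P-matrix. For fixed $x$, the difference $v$ of two solutions of the auxiliary variational inequality satisfies $v_a(Tv)_a\le0$ for every auxiliary $a$. Hence $v=\mathbf 0$, and the only solution is the point where the auxiliary marginals vanish. By Lemma 4, the NEs correspond to the solutions of $\mathrm{VI}([0,1]^m,x\mapsto Hx)$, and the team optimum corresponds to $x=\mathbf 0$.

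Finally, take a graph with adjacency matrix $A$ and an integer $k\ge1$. As in the copositive formulation of Independent Set [18], let
$$H=k(I+A)-\mathbf 1\mathbf 1^\top.$$
Every solution satisfies $x^\top Hx\le0$. If $\iota<k$, then (1) forces $x=\mathbf 0$. If $\iota\ge k$, the indicator of an independent set of size $k$ has $x^\top Hx=0$. The quadratic form then has a nonzero minimizer on the cube, and this minimizer solves the variational inequality. The routing instance is therefore consistent exactly when $\iota<k$. $\square$
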